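# The Limits of MED and $h$-NPTS under Centered Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far two randomized bandit algorithms can go when the rewards have a bounded *centered* $h$-moment. For this model, Baudry, Suzuki and Honda (2023) state that Minimum Empirical Divergence (MED) is asymptotically optimal and that a Thompson Sampling algorithm, $h$-NPTS, has logarithmic regret. Both algorithms center the moment at the best empirical mean. We prove that the resulting divergence is the optimal one, for all values of the moment bound, if and only if $h$ is quadratic. For $h(x)=|x|^p$ we find a sharp transition at $p=2$. For every $p<2$, both algorithms have *polynomial* regret on a fixed two-armed problem with bounded rewards. For every $p\ge2$, a suitably tuned MED has logarithmic regret, as a consequence of an extension of Pearson's kurtosis inequality. Its constant is optimal only for $p=2$, and is off by an unbounded factor for $p>3$. For other functions $h$, the regret exponent can be arbitrarily close to one.

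## 1. Introduction

In a multi-armed bandit, a learner chooses at each round one of $K$ arms and observes an independent reward from its distribution $F_k$, of mean $\mu_k$. Let $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ in $T$ rounds. The regret is $\mathcal R_T=\sum_k\Delta_k\mathbb E[N_k(T)]$. If an algorithm has sub-polynomial regret on all problems with arms in a family $\mathcal F$, then each sub-optimal arm satisfies (Lai and Robbins, 1985; Burnetas and Katehakis, 1996)

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(F_k,\mu^\star)},\qquad \mathcal K_{\inf}(F,\mu)=\inf\{\mathrm{KL}(F,G):G\in\mathcal F,\ \mu_G>\mu\},\tag{1}$$

where $\mu_G$ is the mean of $G$. An algorithm that matches (1) on every problem is *asymptotically optimal*.

**Families of distributions.** Throughout, $h$ is even, convex, $C^1$ on $\mathbb R$ and $C^2$ on $(0,\infty)$. It is positive except for $h(0)=0$, and $h(y)/y\to\infty$ as $y\to\infty$. For $B>0$ we set

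$$M(F)=\mathbb E_F[h(X-\mu_F)],\qquad \mathcal F=\{F:\ M(F)<B,\ \ \mathbb E_F[h(X-m)^2]<\infty\text{ for all }m\in\mathbb R\}.$$

Baudry, Suzuki and Honda (2023), hereafter BSH, study this family with a slightly different integrability condition and a known lower bound on the means. These differences do not affect our counterexamples, which are bounded and can be translated.

### 1.1 Asymptotically optimal algorithms under moment conditions

Bubeck et al. (2013) obtained logarithmic regret under moment conditions using robust mean estimators. For *uncentered* moments the family is convex. Agrawal et al. (2020) expressed its $\mathcal K_{\inf}$ as a two-dimensional concave program, and Agrawal et al. (2021) used this program to match (1).

The centered family is not convex. BSH argue, in their Section 4.4.2 and Appendix D.5, that the same program still gives $\mathcal K_{\inf}$ once the moment is centered at the threshold $\mu$. They deduce the optimality of MED (Honda and Takemura, 2011). In their Section 5 they build $h$-NPTS on the same formula, extending the algorithm of Riou and Honda (2020).

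More recently, Panda and Agrawal (2026) proved that an index policy based on the exact $\mathcal K_{\inf}$ is optimal under generic concentration assumptions. Ramdas (2026) characterized the families on which (1) is attainable. These general results leave aside the computation of $\mathcal K_{\inf}$ for centered moments. To our knowledge, the validity of the formula of BSH has not been examined.

### 1.2 Outline and contributions

Centering at the threshold is what makes MED a convex computation and gives $h$-NPTS a closed form. We therefore ask:

> *For which moment conditions is this simplification optimal, and for which does it at least preserve logarithmic regret?*

After the preliminaries of Section 2, we prove lower bounds for a general $h$ in Section 3 and upper bounds in Section 4. In Section 5 we show that only the variance gives optimality for every $B$, and we obtain the following classification for $h(x)=|x|^p$.

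| Order | MED and $h$-NPTS (lower bounds) | Tuned MED (upper bound) |
|---|---|---|
| $1<p<2$ | polynomial regret | |
| $p=2$ | | asymptotically optimal |
| $2<p\le3$ | sub-optimal constant | logarithmic regret |
| $p>3$ | sub-optimal by an unbounded factor | logarithmic regret |

For $h$-NPTS, the first row holds when its slack parameter is below an explicit value. Thus the guarantees that BSH state for centered moments do not hold at their level of generality. Our examples do not concern their results for other families.

## 2. Preliminaries

### 2.1 Notation and divergences

We write $F_n$ and $\mu_n$ for the empirical distribution and mean of $n$ observations, and $h^*$ for the convex conjugate of $h$. Let $r_0>0$ be the solution of $h(r_0)=B$. We define

$$\mathcal K(F,m)=\inf\{\mathrm{KL}(F,G):\ \mu_G=m,\ \mathbb E_G[h(X-m)]\le B\},$$

$$\Lambda(F,m)=\inf\{\mathrm{KL}(F,G):\ \mu_G\ge m,\ \mathbb E_G[h(X-m)]\le B\}.$$

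Clearly $\Lambda\le\mathcal K$. The function $\Lambda$ is the one that BSH identify with $\mathcal K_{\inf}$.

**Lemma 1.**

1. For $F\in\mathcal F$, $\mathcal K_{\inf}(F,\mu)=\inf_{m\ge\mu}\mathcal K(F,m)$. We use this identity to define $\mathcal K_{\inf}$ for all other $F$.
2. $\Lambda$ and $\mathcal K_{\inf}$ are jointly lower semi-continuous in $(F,\mu)$ for weak convergence. They are positive when $\mu_F<\mu$.
3. The mean is weakly continuous on $\{M\le B\}$.

For the dual forms, let $\varphi_{\alpha,\beta}(y)=1-\alpha y+\beta(h(y)-B)$. Let $\mathcal S$ be the set of $(\alpha,\beta)\in\mathbb R\times\mathbb R_+$ such that $\varphi_{\alpha,\beta}\ge0$ on $\mathbb R$, and let $\mathcal S_+=\mathcal S\cap\{\alpha\ge0\}$. Both sets are convex and compact, as one sees by evaluating at $0$ and $\pm r_0$.

**Lemma 2.** If $F$ has finite support, then

$$\mathcal K(F,m)=\max_{\mathcal S}\mathbb E_F[\log\varphi_{\alpha,\beta}(X-m)],\qquad\Lambda(F,m)=\max_{\mathcal S_+}\mathbb E_F[\log\varphi_{\alpha,\beta}(X-m)].$$

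For any maximizer $(\alpha,\beta)$ there is a finitely supported distribution $G$ such that $X-m$ has law $\varphi_{\alpha,\beta}\cdot G$ under $F$, and

$$\alpha\,\mathbb E_G[Y]=0,\qquad\beta\,(\mathbb E_G[h(Y)]-B)=0.$$

Finally, for samples from any $F\in\mathcal F$, $\mathbb E[e^{n\mathcal K(F_n,\mu_F)}]\le e(n+1)^2$.

These lemmas adapt arguments of Agrawal et al. (2020, 2021). We prove them in Appendix A for completeness.

### 2.2 The policies under study

Both policies start by pulling each arm once. Let $\mu^\star(t)$ be the best empirical mean at round $t$.

**MED.** Given a divergence $D$ and a non-negative sequence $a_n\to0$, an arm with $n$ observations is drawn with probability proportional to

$$\exp\Big(-\frac{n}{1+a_n}\,D(F_n,\mu^\star(t))\,\mathbb 1\{M(F_n)<B\}\Big).$$

We call this policy MED($D$). The formula of BSH gives MED($\Lambda$).

**$h$-NPTS.** This policy has a slack parameter $\gamma>0$ and draws an arm uniformly from a set of candidates. The empirical best arms are candidates, as are the arms with $M(F_n)\ge B$. Every other arm draws $w$ uniformly on the simplex of $\mathbb R^{n+1}$. It becomes a candidate if, with $\mu=\mu^\star(t)$,

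$$\exists x\ge\mu:\quad\sum_{i\le n}w_iX_i+w_{n+1}x\ge\mu,\qquad\sum_{i\le n}w_ih(X_i-\mu)+w_{n+1}\big(h(x-\mu)-\gamma\big)\le B.\tag{2}$$

Suppose that the rewards take two values. Then (2) depends only on their total weights $q=(q_-,q_+)$, with $w_{n+1}=1-q_--q_+>0$. For $P=(p_-,p_+)$ on these two values, let

$$\Lambda_\gamma(P,\mu)=\inf\Big\{\textstyle\sum_\pm p_\pm\log(p_\pm/q_\pm):\ q\text{ satisfies (2)}\Big\}.$$

We have $\Lambda_\gamma\le\Lambda_0=\Lambda$. Indeed, a feasible $G$ can be mixed with a small mass at $\mu$, and the mass not assigned to $q$ can be moved to the larger of $\mu$ and its barycenter.

Our lower bounds use only the following property.

**Assumption 1 (slack $\gamma\ge0$).** Consider two arms, one constant equal to $\mu$ and one taking two values. When the latter has $n$ observations, its sampling probability lies between two positive numbers $\pi_n^-(F_n)$ and $\pi_n^+(F_n)$. Moreover,

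$$-\tfrac1n\log\pi_n^\pm(F_n)\to\Lambda_\gamma(P,\mu)$$

whenever $F_n\to P$, where $P$ charges both values, $M(P)<B$ and $\mu_P<\mu$.

**Lemma 3.** MED($\Lambda$) satisfies Assumption 1 with slack $0$, and $h$-NPTS satisfies it with slack $\gamma$.

*Proof.* The function $\Lambda_\gamma(\cdot,\mu)$ is finite and convex, hence continuous at $P$. For large $n$ we have $M(F_n)<B$ and $\mu_n<\mu$. The sampling probability of MED is then $W/(1+W)$, where $W$ is the weight of the arm. This gives the first claim.

For $h$-NPTS, the sampling probability is half the probability of (2). The pair $q$ has a Dirichlet$(n_-,n_+,1)$ density, where $n_\pm$ are the counts of the two values. The set defined by (2) is convex, because the perspective of $y\mapsto h(y^+)$ is convex, and it contains all small $q$. Stirling's formula now gives the limit: bound the density by its supremum on this set for one inequality, and integrate it over a small interior ball for the other. Under both policies, the sampling probability is positive in every state, and is at least $1/2$ when the arm is the empirical best. ∎

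## 3. Theoretical results: lower bounds for a general function $h$

**Summary.** We first show that a policy pays for a mismatch between $\Lambda$ and $\mathcal K_{\inf}$ in either direction. We then construct both kinds of mismatch from nearly symmetric two-point distributions.

### 3.1 From divergences to regret

The first part of the next lemma is a classical trapping argument; compare Honda and Takemura (2014) and Fan and Glynn (2024).

**Lemma 4.** Let a policy satisfy Assumption 1, and let $P,\mu$ be as in that assumption.

1. Let $F_1$ have the same support as $P$ and a mean larger than $\mu$. If $\mathrm{KL}(P,F_1)<\Lambda_\gamma(P,\mu)$, then on the problem $(F_1,\delta_\mu)$,
$$\mathcal R_T\ge T^{\,1-\mathrm{KL}(P,F_1)/\Lambda_\gamma(P,\mu)-o(1)}.$$
2. On the problem $(\delta_\mu,P)$, $\liminf_T\mathbb E[N_2(T)]/\log T\ge1/\Lambda(P,\mu)$.

*Proof.* We draw the reward sequence of each arm in advance.

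(1) Fix $0<\ell<\Lambda_\gamma(P,\mu)$ and $n=\lceil\log(2T)/\ell\rceil$. With probability $e^{-n(\mathrm{KL}(P,F_1)+o(1))}$, the first $n$ rewards of arm 1 contain the larger value exactly $\lfloor np_+\rfloor$ times. On this event, for large $T$, arm 1 has sampling probability at most $1/(2T)$ at every round where it has $n$ observations. Hence $N_1(T)\le n$ with conditional probability at least $1/2$. Let $\ell\uparrow\Lambda_\gamma(P,\mu)$.

(2) Fix $\ell>\ell'>\Lambda(P,\mu)$ and $n_T=\lfloor\log T/\ell\rfloor$. Almost surely, $\pi_n^-(F_n)\ge e^{-n\ell'}$ for all large $n$. Given the rewards, the expected time needed to pull arm 2 a total of $n_T$ times is at most

$$2+\sum_{n<n_T}1/\pi_n^-(F_n)=O(T^{\ell'/\ell})=o(T).$$

By Markov's inequality and bounded convergence, $\mathbb P(N_2(T)\ge n_T)\to1$. ∎

### 3.2 Main lower bounds

The results depend on two numbers that describe the shape of $h$ at $r_0$:

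$$A=\frac{r_0h'(r_0)}B,\qquad\kappa=A-\frac{r_0^2h''(r_0)}{2B}.$$

For the variance, $A=2$ and $\kappa=1$.

**Theorem 5.**

**(a)** Suppose that $\kappa>A/2$ and $\kappa_\gamma:=\kappa B/(B+\gamma)>1$. For every $\rho<(1-1/\kappa_\gamma)^2$, there is a two-armed problem in $\mathcal F$ on which every policy satisfying Assumption 1 with slack $\gamma$ has $\mathcal R_T\ge T^\rho$ for all large $T$.

**(b)** Suppose that $A>2$ and $\kappa<A/2$. Suppose also that either $\kappa>0$, or $h(y)=c_1y^3+c_2$ near $r_0$. Then $\Lambda(P,\mu)<\mathcal K_{\inf}(P,\mu)$ for some two-point $P\in\mathcal F$ and some $\mu>\mu_P$.

**(c)** Suppose that $\kappa<0$. Then there are two-point $P\in\mathcal F$ and thresholds $\mu$, with arbitrarily small gaps $\Delta=\mu-\mu_P$, such that $\Lambda(P,\mu)=O(\Delta^2)$ and $\mathcal K_{\inf}(P,\mu)=\Omega(\Delta)$.

In cases (b) and (c), Lemma 4 shows that no policy satisfying Assumption 1 is asymptotically optimal, whatever its slack. In case (c), such a policy pulls the inferior arm $\Omega(\Delta^{-2}\log T)$ times, whereas (1) requires only $O(\Delta^{-1}\log T)$ pulls.

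**Intuition for (a).** When $\kappa>0$, a fair coin has a larger centered moment than a slightly biased one. Choose the scale so that the coins with biases $\pm\delta$ barely belong to $\mathcal F$, while fairer coins do not. To reach an intermediate mean, an alternative must also move mass to the center, which costs additional divergence. If $\kappa>1$, the intermediate mean can then be harder to reach than the opposite bias. The policy tests only the intermediate mean, and so abandons an unlucky optimal arm too early.

### 3.3 Proof of Theorem 5

For $r$ near $r_0$, let $P_x$ put mass $(1\pm x)/2$ on $\pm r$, so that its mean is $rx$. Write

$$d(u,x)=\mathrm{KL}(P_u,P_x),\qquad M(x)=M(P_x),\qquad S(x)=\tfrac12\big[h(r(1+x))-h(r(1-x))\big].$$

The function $M(x)=\frac{1+x}2h(r(1-x))+\frac{1-x}2h(r(1+x))$ is even, and $\partial_xd(u,x)=(x-u)/(1-x^2)$. As $(r,x)\to(r_0,0)$, differentiation gives

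$$M'(x)=-(2\kappa B+o(1))\,x,\qquad S(x)=(AB+o(1))\,x.\tag{3}$$

We also have $\mathbb E_{P_x}[h(X-rw)]=M(w)-S(w)(x-w)$. Choosing $x$ so that this equals $B$, we obtain

$$\Lambda(P_u,rw)\le d\Big(u,\ w+\frac{M(w)-B}{S(w)}\Big)\quad\text{if }w>0\text{ and }M(w)\ge B,\tag{4}$$

provided that the second argument of $d$ is below $1$. The lower bounds come from an explicit dual point.

**Lemma 6.** Fix $\gamma\ge0$ and $0<\beta<1/(B+\gamma)$. Put

$$\zeta=1+\beta(M(x)-B),\qquad\alpha=\frac1r\Big(\zeta\,\frac{x-u}{1-x^2}-\beta S(x)\Big).$$

For $(r,u,x)$ close enough to $(r_0,0,0)$, we have $\mathcal K(P_u,rx)\ge d(u,x)+\log\zeta$. If $\alpha\ge0$, the same bound holds for $\Lambda_\gamma(P_u,rx)$.

*Proof.* Let $\varphi=\varphi_{\alpha,\beta}$. At the two points $y=\pm r-rx$ we have $h(y)=M(x)-S(x)y/r$. Hence $\varphi(y)=\zeta\,(1\pm u)/(1\pm x)$ at these points, and

$$\mathbb E_{P_u}[\log\varphi(X-rx)]=d(u,x)+\log\zeta.$$

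Convexity gives $|y|\le r_0(1+h(y)/B)$. Since $\alpha\to0$, it follows that for all $y$,

$$\varphi(y)\ge1-\beta B-|\alpha|r_0+\big(\beta-|\alpha|r_0/B\big)h(y)\ge\beta\gamma.$$

Let $Q$ be a distribution that is feasible for $\mathcal K$ or, if $\alpha\ge0$, a pair of weights satisfying (2). The constraints give $\int\varphi(X-rx)\,dQ\le1$. In the second case we have dropped the contribution of the additional point, which is non-negative because $\varphi\ge\beta\gamma$. Jensen's inequality then yields $\mathrm{KL}(P_u,Q)\ge\mathbb E_{P_u}[\log\varphi(X-rx)]$. ∎

**Proof of (a).** Choose $\beta<1/(B+\gamma)$ such that $k=\beta B\kappa$ satisfies $k>1$ and $(1-1/k)^2>\rho$. Set $w=1/(2k-1)\in(0,1)$. For small $\delta$, choose $r$ so that $M(\delta)=B-\delta^3$. Then $P_{\pm\delta}\in\mathcal F$, and $r\to r_0$ as $\delta\to0$.

Apply Lemma 6 with $u=-\delta$ and $x=w\delta$. Since $1+w=2kw$, (3) gives

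$$r\alpha=\delta\big(\beta Bw(2\kappa-A)+o(1)\big)>0.$$

Therefore

$$\frac{\Lambda_\gamma(P_{-\delta},rw\delta)}{\delta^2}\ge\frac{(1+w)^2}2+k(1-w^2)-o(1)=\frac{2k^2}{2k-1}-o(1).$$

On the other hand, $d(-\delta,\delta)=(2+o(1))\delta^2$, and $1-(2k-1)/k^2=(1-1/k)^2$. Fix $\delta$ small enough and apply Lemma 4(1) with $F_1=P_\delta$, $P=P_{-\delta}$ and $\mu=rw\delta$. Note for later use that

$$\Lambda(P,\mu)>\mathrm{KL}(P,F_1)\ge\mathcal K_{\inf}(P,\mu).\tag{5}$$

**Distant means.** For (b) and (c) we must bound $\mathcal K(P_u,rx)$ for all $x$ above the threshold. By Lemma 1(2), for every $x_1>0$ there is $c_0>0$ such that

$$\inf_{x\ge x_1}\mathcal K(P_u,rx)\ge c_0\quad\text{for }(r,u)\text{ near }(r_0,0).\tag{6}$$

**Proof of (b).** Choose $\beta$ with $2/A<\beta B<1$. For small $\delta$, choose $r$ so that $M(\delta)=B$, and put

$$\sigma=-M'(\delta),\qquad d_0=d(-\delta,\delta),\qquad d_1=2\delta/(1-\delta^2).$$

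We have $\sigma>0$. This follows from (3) if $\kappa>0$, and from $M(x)=c_1r^3(1-x^4)+c_2$ in the cubic case. By (3), for small $\delta$,

$$\sigma<S(\delta)\qquad\text{and}\qquad d_1<\beta S(\delta).\tag{7}$$

Take $u=-\delta-\varepsilon^2$ and $w=\delta-\varepsilon$, where $\varepsilon\to0$ and $\delta$ is fixed. Then $P_u\in\mathcal F$, and (4) gives

$$\Lambda(P_u,rw)\le d_0-\varepsilon\,d_1\big(1-\sigma/S(\delta)\big)+o(\varepsilon).$$

Uniformly over $x\in[w,\delta]$, Lemma 6 gives

$$\mathcal K(P_u,rx)\ge d_0-\varepsilon\,(d_1-\beta\sigma)^+-o(\varepsilon).$$

For $x\ge\delta$ we use Lemma 6 with a second value $\beta_1$. By (3), $|M'(x)|\le Cx$ near $(r_0,0)$. If $\beta_1$ is small, the function $x\mapsto d(u,x)+\log(1+\beta_1(M(x)-B))$ is therefore non-decreasing on $[\delta,x_1]$, for some $x_1>0$ that does not depend on $\delta$. Its value at $\delta$ is at least $d_0$. Taking $\delta$ so small that $d_0<c_0$ in (6), we get $\mathcal K(P_u,rx)\ge d_0$ for all $x\ge\delta$.

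Finally, (7) implies $d_1(1-\sigma/S(\delta))>(d_1-\beta\sigma)^+$. Thus $\Lambda(P_u,rw)<\mathcal K_{\inf}(P_u,rw)$ for small $\varepsilon$.

**Proof of (c).** Take $\beta=1/(2B)$. Choose $x_1$ so that, for $r$ near $r_0$, Lemma 6 applies and $M'>0$ on $(0,x_1]$. Fix a small $\delta$, choose $r$ so that $M(\delta)=B$, and take $u=\delta-\varepsilon^2$ and $w=\delta+\varepsilon$. Then $P_u\in\mathcal F$ and the gap is $r(\varepsilon+\varepsilon^2)$. Inequality (4) gives $\Lambda(P_u,rw)=O(\varepsilon^2)$. Lemma 6 and (6) give

$$\mathcal K_{\inf}(P_u,rw)\ge\min\big\{c_0,\ \log(1+\beta(M(w)-B))\big\}=\Omega(\varepsilon).\qquad∎$$

## 4. Upper bounds

### 4.1 Monotonicity for moments of order $p\ge2$

The trap of Theorem 5(a) requires $\Lambda(P,\cdot)$ to decrease somewhere. We now exclude this for all powers $p\ge2$.

**Theorem 7.** Let $h(y)=|y|^p$ with $p\ge2$, and let $F\in\mathcal F$ have finite support. Then $\Lambda(F,\cdot)$ is non-decreasing on $[\mu_F,\infty)$. In particular, $\Lambda(F,\mu)\le\mathcal K_{\inf}(F,\mu)$ for $\mu\ge\mu_F$.

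The main ingredient is the following inequality, proved in Appendix B.

**Lemma 8.** Let $h(y)=|y|^p$ with $p\ge2$. Let $Y$ be a bounded random variable and $c=\mathbb E[h'(Y)]$. Suppose that $c\ge0$ and $c\,\mathbb E[Y]=0$. With $V(y)=h(y)-cy+h^*(c)$,

$$\mathbb E[V(Y)V(Y+\delta)]\ge\big(\mathbb E[V(Y)]\big)^2\qquad\text{for all }\delta\ge0.$$

For $p=2$, applying this to $\pm Y$ and optimizing over $\delta$ gives the inequality of Pearson (1916): the kurtosis is at least one plus the squared skewness.

*Proof of Theorem 7.* Suppose that $\Lambda(F,m_0)>\Lambda(F,m_1)$ with $\mu_F\le m_0<m_1$. Maximize $\mathbb E_F[\log\varphi_{\alpha,\beta}(X-m)]$ over the compact set $[\mu_F,m_1]\times\mathcal S_+$. The maximum is positive and $\Lambda(F,\mu_F)=0$, so it is attained with $\mu_F<m<m_1$ and $\beta>0$.

Let $\varphi=\varphi_{\alpha,\beta}$, and let $G$ be given by Lemma 2. Stationarity in $m$ gives $\mathbb E_F[(\varphi'/\varphi)(X-m)]=0$. Since $\varphi\ge0$, its derivative vanishes at its zeros, and so $\mathbb E_G[\varphi'(Y)]=0$. This says that $c:=\mathbb E_G[h'(Y)]=\alpha/\beta\ge0$. Lemma 2 also gives $c\,\mathbb E_G[Y]=0$ and $\mathbb E_G[h(Y)]=B$.

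It follows that $\bar V:=\mathbb E_G[V(Y)]=B+h^*(c)$ and $\varphi=1-\beta\bar V+\beta V$. Because $\min V=0$, we have $\beta\bar V\le1$. Put $\delta=m-\mu_F$. Convexity and $\mathbb E_G[V'(Y)]=0$ give $\mathbb E_G[V(Y+\delta)]\ge\bar V$. By Lemma 8,

$$M(F)+h^*(c)=\mathbb E_G[\varphi(Y)V(Y+\delta)]\ge(1-\beta\bar V)\bar V+\beta\bar V^2=B+h^*(c).$$

This contradicts $M(F)<B$. The last claim follows from $\Lambda(F,\mu)\le\Lambda(F,m)\le\mathcal K(F,m)$ for $m\ge\mu$. ∎

### 4.2 Regret of MED

One might try to repair the analysis of BSH by inserting the exact $\mathcal K_{\inf}$ in their generic theorem. This fails in the setting of Theorem 5(a). By (5) and lower semi-continuity, $\mathcal K(P,m)>\mathrm{KL}(P,F_1)$ for all $m$ near $\mu$. Hence $\mathcal K_{\inf}(P,\cdot)$ is *constant* on an interval, while their condition (A3) requires the divergence to increase strictly with the threshold. The next result avoids (A3) by using a slowly vanishing sequence $a_n$.

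**Theorem 9.** Let $a_n=n^{-1/2}$. Let either $D=\mathcal K_{\inf}$ with any $h$, or $D=\Lambda$ with $h(y)=|y|^p$ and $p\ge2$. On every problem in $\mathcal F$, MED($D$) satisfies

$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{D(F_k,\mu^\star)}\qquad\text{whenever }\Delta_k>0.$$

The proof is in Appendix C. With $D=\mathcal K_{\inf}$, the theorem shows that (1) is attainable here, in line with the general results cited in Section 1.1. The losses in Theorem 5 are therefore avoidable, at the price of minimizing $\mathcal K(F,m)$ over $m\ge\mu$.

## 5. Applications

### 5.1 A characterization of the variance

**Theorem 10.** The following statements are equivalent.

1. $h(y)=cy^2$ for some $c>0$.
2. For every $B$, $\Lambda(F,\mu)=\mathcal K_{\inf}(F,\mu)$ for all finitely supported $F\in\mathcal F$ and all $\mu\ge\mu_F$.
3. For every $B$, MED($\Lambda$) is asymptotically optimal for some sequence $a_n\to0$.

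If they fail, there is a $B$ for which $h$-NPTS is not asymptotically optimal, even in the limit $\gamma\downarrow0$.

*Proof.* If $h$ is quadratic, then $M(G)\le\mathbb E_G[h(X-\mu)]$ for every $G$ and $\mu$, so $\Lambda\ge\mathcal K_{\inf}$. Theorems 7 and 9 give statements 2 and 3.

Otherwise, $N(r)=rh'(r)-2h(r)$ is not identically zero. It suffices to find a $B$ to which Theorem 5 applies, using (5) in case (a). For $B=h(r)$,

$$A-2=\frac{N(r)}B,\qquad A-2\kappa=\frac{rN'(r)}B,\qquad2(\kappa-1)=\frac{N(r)-rN'(r)}B.$$

Since $h'(0)=0$, we have $N(r)/r\to0$ as $r\downarrow0$.

Suppose that $N$ takes a negative value. By the mean value theorem, there is an $r$ at which $N(r)/r$ is negative and has a negative derivative. There $rN'<N<0$, so $\kappa>1$ and $\kappa>A/2$. Case (a) applies.

Suppose that $N$ takes a positive value. In the same way, $N>0$ and $N'>0$ on some interval, where $A>2$ and $\kappa<A/2$. If $\kappa\ne0$ at a point of this interval, case (b) or (c) applies. Otherwise $rh''=2h'$ on the interval, so $h(r)=c_1r^3+c_2$ there, and case (b) applies. ∎

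### 5.2 Centered moments of order $p$

For $h(y)=|y|^p$ we have $A=p$ and $\kappa=p(3-p)/2$, whatever the value of $B$. Theorems 5, 9 and 10 give the following result.

**Corollary 11.** Let $p>1$ and $B>0$. With $a_n=n^{-1/2}$, MED($\Lambda$) has logarithmic regret on all problems in $\mathcal F$ if and only if $p\ge2$. It is asymptotically optimal if and only if $p=2$. Furthermore:

- For $p<2$, MED($\Lambda$) with any $a_n\to0$ has polynomial regret on some problem. So does $h$-NPTS with any $\gamma<B(p-1)(2-p)/2$.
- For $p>2$, neither policy is asymptotically optimal.
- For $p>3$, the ratio of their regret constants to the optimal one is unbounded over $\mathcal F^2$.

For powers, the exponent that we obtain is small. It is largest at $p=3/2$, where any $\rho<1/81$ is allowed as $\gamma\downarrow0$.

### 5.3 Other moment conditions

**Nearly linear regret.** Fix $\eta\in(0,1/2)$. On $[0,1]$, let $h''$ be a continuous probability density with mean $1-\eta$, positive on $[0,1)$ and zero at $1$. For $y\ge1$, let $h''(y)=y-1$. Then $h(1)=\eta$, $h'(1)=1$ and $h''(1)=0$, so that $B=\eta$ gives $A=\kappa=1/\eta$. Theorem 5(a) yields $\mathcal R_T\ge T^{1-2\eta}$ for large $T$, both for MED($\Lambda$) and for $h$-NPTS with small $\gamma$.

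**The sub-Gaussian model.** In their Appendix D.6, BSH use the condition given by $h(y)=e^{y^2/(8\sigma^2)}-1$ and $B=1$. Here $\kappa=2\log2\,(1-2\log2)<0$. By Theorem 5(c), both policies miss the optimal constant of this model by an unbounded factor.

## 6. Conclusion and perspectives

Centering a moment condition at the threshold gives the exact divergence only for the variance. Among powers, it preserves the logarithmic regret of MED exactly when $p\ge2$. Two-valued rewards suffice for all the failures, so these come from the geometry of the family and not from heavy tails in the data.

Our upper bounds concern MED with $a_n=n^{-1/2}$. We have not proved them for $a_n=0$ or for $h$-NPTS, and we do not claim that the exponents of Theorem 5(a) are the largest possible. It would also be interesting to characterize all functions $h$ for which Theorem 7 holds.

## Appendix A. Proofs of the preliminary results

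**Proof of Lemma 1.** (1) The inequality $\ge$ is immediate. Conversely, let $G$ have mean $m\ge\mu$, with $M(G)\le B$ and $\mathrm{KL}(F,G)<\infty$. Keep the measure $G\wedge RF$ and move the rest of $G$ to its barycenter. The resulting distribution $G_R$ has mean $m$, satisfies $M(G_R)\le B$, and inherits the integrability of $F$. By monotone convergence, $\limsup_{R\to\infty}\mathrm{KL}(F,G_R)\le\mathrm{KL}(F,G)$.

Given $\varepsilon>0$, the mixture $(1-\varepsilon)G_R+\varepsilon\delta_{m+\eta}$ belongs to $\mathcal F$ for small $\eta>0$, and its mean exceeds $\mu$. Mixing increases the divergence by at most $-\log(1-\varepsilon)$.

(2) and (3). Suppose that $\mathbb E_{G_j}[h(X-m_j)]\le B$, and that the $G_j$ give a mass bounded away from zero to a fixed bounded interval. Then $(m_j)$ is bounded and $(G_j)$ is uniformly integrable. Along a subsequence, $m_j\to m$, $G_j\to G$ weakly, $\mu_{G_j}\to\mu_G$, and $\mathbb E_G[h(X-m)]\le B$. This proves (3).

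If $F_j\to F$ weakly and $\mathrm{KL}(F_j,G_j)$ is bounded, the condition on the mass follows from data processing. The joint lower semi-continuity of KL (Posner, 1975) then gives that of $\Lambda$ and $\mathcal K_{\inf}$. It also shows that finite infima are attained, so they are positive when $\mu_F<\mu$. ∎

**Proof of Lemma 2.** Translate so that $m=0$. A feasible $G$ satisfies $\mathbb E_G[\varphi_{\alpha,\beta}]\le1$, so $\mathrm{KL}(F,G)\ge\mathbb E_F[\log\varphi_{\alpha,\beta}]$ by Jensen's inequality.

Let $\varphi$ be a maximizer and $Q=F/\varphi$. First-order optimality gives $\int\tilde\varphi\,dQ\le1$ for every admissible $\tilde\varphi$. The choice $\tilde\varphi=1$ gives $w:=1-Q(\mathbb R)\ge0$. With $u=-\int y\,dQ$, the choice $\tilde\varphi(y)=(h(y)-cy+h^*(c))/(B+h^*(c))$ gives

$$\int h\,dQ+cu-wh^*(c)\le B.$$

This holds for all $c\in\mathbb R$ in the case of $\mathcal S$, and for all $c\ge0$ in the case of $\mathcal S_+$. Take the supremum over $c$. If $w>0$, then $G=Q+w\delta_{y_1}$ is feasible, with $y_1=u/w$ or $y_1=(u/w)^+$ respectively. If $w=0$, then $G=Q$ is feasible. In both cases $\mathrm{KL}(F,G)\le\mathbb E_F[\log\varphi]$, which proves the two formulas. Moreover,

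$$1=\int\varphi\,dQ\le\mathbb E_G[\varphi]=1-\alpha\,\mathbb E_G[Y]+\beta\,(\mathbb E_G[h(Y)]-B)\le1.$$

Equality throughout gives the stated properties of $G$.

For the last claim we use the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999). Let $L(\theta)=\prod_{i\le n}\varphi_\theta(X_i-\mu_F)$, with maximizer $\theta^\star$ on $\mathcal S$, a set of positive area. On the set $(n\theta^\star+\mathcal S)/(n+1)$, whose relative area is $(n+1)^{-2}$, we have $L\ge L(\theta^\star)/e$. Hence $L(\theta^\star)$ is at most $e(n+1)^2$ times the average of $L$ over $\mathcal S$. Finally, $\mathbb E[L(\theta)]\le1$ for each $\theta$. ∎

## Appendix B. Proof of Lemma 8

If $c=0$, the convexity of $|y|^{p/2}$ gives $|y|^{p/2}|y+\delta|^{p/2}\ge h(y)+\delta h'(y)/2$. Taking expectations and applying the Cauchy–Schwarz inequality proves the claim.

Now let $c>0$ and $\delta>0$. Then $\mathbb E[Y]=0$, so $p>2$. Rescale so that $c=p$, and write $v=v(y)=\operatorname{sign}(y)|y|^{p-1}$. We have

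$$V(y)=|y|^p-py+p-1,\qquad V'(y)=p(v-1),\qquad\mathbb E[v(Y)]=1.$$

Jensen's inequality gives $\mathbb E|Y|^p\ge1$, so $\bar V:=\mathbb E[V(Y)]\ge p$. Define

$$J(y)=\frac4{p^2\delta^2}\Big(V(y)V(y+\delta)+\bar V^2-2\bar VV(y)-\delta\bar VV'(y)\Big).$$

The lemma states that $\mathbb E[J(Y)]\ge0$. It therefore suffices to prove the pointwise bound

$$J(y)\ge\lambda(v-1)-\eta y\qquad\text{for all }y\in\mathbb R,\tag{8}$$

whose right-hand side has mean zero. We use the following constants.

| $p$ | $(2,3]$ | $(3,4]$ | $(4,9/2]$ | $(9/2,\infty)$ |
|---|---|---|---|---|
| $(\lambda,\eta)$ | $(1,\,1)$ | $(2,\,2.9)$ | $(2,\,2.64)$ | $(1,\,0)$ |

Let $R=V(y+\delta)-V(y)-\delta V'(y)\ge0$. Completing the square in two ways, with $V$ and $V'$ evaluated at $y$, gives

$$\tfrac{p^2\delta^2}4J(y)\ge VR-\tfrac14\delta^2V'^2,\tag{9}$$

$$\tfrac{p^2\delta^2}4J(y)\ge\bar V\Big(2\sqrt{V\cdot V(y+\delta)}-2V-\delta V'\Big).\tag{10}$$

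We also use the convexity of $x\mapsto x^{p/2}$, in the form

$$|z|^p\ge a^p+\tfrac p2a^{p-2}(z^2-a^2)\qquad(a\ge0,\ z\in\mathbb R).\tag{11}$$

### B.1 The range $y\le1$

**Case $y=-a\le-1$.** The function $2VV''-V'^2$ equals $4p^2(p-2)$ at $-1$, and its derivative $2VV'''$ is negative on $(-\infty,0)$. Hence $\sqrt V$ is convex on $(-\infty,-1]$. By (11) with $a=1$, we have $V(z)\ge\frac p2(1-z)^2$, with equality at $z=-1$. Thus the tangent of $\sqrt V$ at $-1$ lies below $\sqrt V$ everywhere.

Extending $\sqrt V$ to the right of $-1$ by this tangent gives a convex minorant of $\sqrt V$. The tangent at any $y\le-1$ is therefore a global minorant, and (10) gives $J(y)\ge0$. This implies (8), because $\lambda(1+a^{p-1})\ge\eta a$ in each column of the table.

**Case $y=-a\in[-1,0]$.** By (11), $R\ge\frac p2a^{p-2}\delta^2$. Then (9) gives

$$J(y)\ge a^{p-2}-1+(1-2/p)\,a^{p-2}(1-a^p)\ge a^{p-2}-1.$$

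It remains to check that $\lambda-1+a^{p-2}+\lambda a^{p-1}\ge\eta a$. This is immediate in the first and last columns. In the other two, the left-hand side is at least $1+a^2+2a^3$ and $1+a^{5/2}+2a^{7/2}$ respectively. The tangents of these convex functions at $a=5/9$ lie above $0.005+2.96a$ and $0.015+2.64a$ respectively.

**Case $y\in[0,1]$.** By (9), $J(y)\ge-(1-v)^2\ge\lambda(v-1)$.

### B.2 The range $y>1$

Here $R\ge V''\delta^2/2$, so (9) gives $J\ge\Xi:=(2VV''-V'^2)/p^2$. We regard $\Xi$ as a function of $v$, and put $s=(p-2)/(p-1)$ and $t=\sqrt v$. Then $y=v^{1-s}$. Differentiation gives

$$\Xi'(v)=\frac{2(p-2)V(y)}{py},\qquad\Xi'''(v)=2sv^{s-3},\qquad\Xi(1)=\Xi'(1)=\Xi''(1)=0.$$

Hence $\Xi=s\int_1^v(v-u)^2u^{s-3}du$. The integral increases with $s$. Evaluating it at $s=1/2$, we obtain

$$\Xi\ge\tfrac{2s}3(t-1)^3(t+3)=\tfrac{2s}3(t^4-6t^2+8t-3)\qquad\text{for }p\ge3.\tag{12}$$

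**Case $2<p\le3$.** At $s=0$, the derivative of the integral with respect to $t$ is $2(t^2-1)^2/t\ge8(t-1)^2$. Thus $\Xi\ge2s(t-1)^3$. Put $z=t^{2s}$. Since $2s\le1$, we have $z-1\le2s(t-1)$, and so

$$\Xi+y\ge(z-1)(t-1)^2+t^2/z\ge2t(t-1)-(t-1)^2=v-1.$$

In the next two cases we use the following consequence of $x^k\ge1+k\log x$:

$$\sum_ic_ix^{k_i}\ge\sum_ic_i\qquad\text{if }x>0,\ c_i\ge0\text{ and }\sum_ic_ik_i=0.\tag{13}$$

**Case $3<p\le4$.** Here $s\ge1/2$ and $y\ge t^{2/3}$. By (12), it suffices to prove

$$t^2+8t^{-1}+3t^{-2}+8.7\,t^{-4/3}\ge12.$$

With $x=t/2.15$, the left-hand side is at least $4.58x^2+3.72x^{-1}+0.64x^{-2}+3.12x^{-4/3}$. By (13), this is at least $12.06$.

**Case $4<p\le9/2$.** Here $s\ge2/3$ and $y\ge t^{4/7}$. By (12), it suffices to prove

$$2t^2+16t^{-1}+3t^{-2}+11.88\,t^{-10/7}\ge21.$$

With $x=t/2$, the left-hand side is at least $\frac{63}8x^2+8x^{-1}+\frac34x^{-2}+\frac{35}8x^{-10/7}$. By (13), this is at least $21$.

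**Case $p>9/2$.** If $y\ge5/3$, then $t\ge(5/3)^{7/4}>2.4$. By (12),

$$\Xi-(v-1)\ge\tfrac13\,t(t-1)(t^2+t-8)\ge0.$$

If $y<5/3$, put $k=(p-2)/(6y)$ and $\xi=1+k\delta$. The inequalities of Jensen and Bernoulli give

$$\frac{2R}{V''\delta^2}=2\int_0^1(1-\tau)\Big(1+\frac{\tau\delta}y\Big)^{p-2}d\tau\ge\Big(1+\frac\delta{3y}\Big)^{p-2}\ge\xi^2.$$

Since $\Xi'''$ decreases, so does $\Xi/(v-1)^3$. Therefore $3\Xi\ge(v-1)\Xi'$, which reads $2VV''-V'^2\ge4kVV'$. Combining these two bounds, we get $VR\ge\frac14\delta^2\xi^2V'^2+k\delta^2VV'$. Equivalently,

$$V\cdot V(y+\delta)\ge\big(V+\tfrac12\delta\xi V'\big)^2.$$

Now (10) and $\bar V\ge p$ give

$$J(y)\ge\frac{4k\bar VV'}{p^2}\ge\frac{2(p-2)}{3y}(v-1)\ge v-1.$$

This proves (8) in all cases. ∎

## Appendix C. Proof of Theorem 9

We follow the regret decomposition of BSH, which builds on Agrawal and Goyal (2017), and replace their use of (A3) by Hölder's inequality. We use two classical facts.

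- For the cumulative distribution functions, $\mathbb P(\|F_n-F\|_\infty\ge\eta)\le2e^{-2n\eta^2}$ (Massart, 1990).
- For i.i.d. variables with finite variance, the probabilities that the empirical mean deviates by a fixed amount are summable in $n$ (Hsu and Robbins, 1947).

Let arm 1 be optimal, and write $F_{k,n}$ and $\mu_{k,n}$ for the empirical quantities of arm $k$. Every empirical distribution $F$ with $M(F)<B$ satisfies

$$D(F,\mu)\le D(F,m)\le\mathcal K(F,m)\qquad\text{for }\mu_F\le\mu\le m.\tag{14}$$

This follows from Lemma 1 if $D=\mathcal K_{\inf}$, and from Theorem 7 if $D=\Lambda$. An empirical best arm has weight one, and all weights are at most one.

Fix $0<\ell<D(F_k,\mu_1)$. By Lemma 1(2), for all small $\varepsilon\in(0,\Delta_k)$, the condition $\|F-F_k\|_\infty\le\varepsilon$ implies $D(F,\mu_1-\varepsilon)\ge\ell$. Define

$$E_n=\big\{\|F_{k,n}-F_k\|_\infty\le\varepsilon,\ \ \mu_{k,n}\le\mu_1-\varepsilon,\ \ M(F_{k,n})<B\big\}.$$

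We split the pulls of arm $k$ into three groups, where $n$ denotes its current number of observations.

**Pulls for which $E_n$ fails.** Their expected number is at most $\sum_n\mathbb P(E_n^c)$. Choose $\eta>0$ with $\mathbb E_{F_k}[h(X-\mu_k\pm\eta)]<B$. If $|\mu_{k,n}-\mu_k|\le\eta$, convexity gives $M(F_{k,n})\le\max_\pm\mathbb E_{F_{k,n}}[h(X-\mu_k\pm\eta)]$. The two facts above then show that the sum is finite.

**Pulls for which $E_n$ holds and $\mu^\star(t)\ge\mu_1-\varepsilon$.** By (14), the sampling probability is at most $e^{-n\ell/(1+a_n)}$. For large $T$, this is at most $1/T$ once $n\ge(1+\varepsilon)\log T/\ell$. These pulls contribute at most $(1+\varepsilon)\log T/\ell+2$.

**Pulls for which $\mu^\star(t)<\mu_1-\varepsilon$.** Suppose that arm 1 has $j$ observations. By (14), the sampling probability of arm $k$ is at most $W_j$ times that of arm 1, where

$$W_j=\exp\Big(\frac{j\,\mathcal K(F_{1,j},\mu_1)}{1+a_j}\,\mathbb 1\{M(F_{1,j})<B\}\Big).$$

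Arm 1 is pulled at most once for each value of $j$. These pulls therefore contribute at most

$$\sum_j\mathbb E\big[W_j\,\mathbb 1\{\mu_{1,j}<\mu_1-\varepsilon\}\big].$$

On the event $M(F_{1,j})\ge B$ we have $W_j=1$, and the corresponding sum is finite by the second fact. On the complementary event, Lemma 1(3) shows that $\mu_{1,j}<\mu_1-\varepsilon$ forces $\|F_{1,j}-F_1\|_\infty\ge\eta'$ for a fixed $\eta'>0$. By Hölder's inequality and Lemma 2, the corresponding term is at most

$$\big(e(j+1)^2\big)^{\frac1{1+a_j}}\big(2e^{-2j\eta'^2}\big)^{\frac{a_j}{1+a_j}}\le2e(j+1)^2e^{-\eta'^2\sqrt j},$$

which is summable.

Thus $\mathbb E[N_k(T)]\le(1+\varepsilon)\log T/\ell+O(1)$. Let $\varepsilon\downarrow0$ and then $\ell\uparrow D(F_k,\mu_1)$. ∎
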